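# Beyond Stable Rank: Optimal Denoising from Dependent Measurements, with GNN Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $x$ near a set $T\subset\mathbb R^n$ is observed through $y=BAx+\mathbf w$, where $B$ is arbitrary, $A$ has independent sub-gaussian rows, and the noise $\mathbf w$ is fixed. Naderi and Plan showed that the generalized Lasso attenuates such noise by a factor governed by the stable rank of $B$. We ask how much attenuation the best estimator can achieve, and find that the answer is governed by the *nuclear norm*. Under their hypotheses, the optimal coefficient of $\|\mathbf w\|_2$ is $\omega(T)/\|B\|_*$ up to the sub-gaussian parameter, where $\omega(T)$ is a local Gaussian mean width. It is attained by whitening the data *halfway*. Both the plain and the fully whitened Lasso can miss it by a factor polynomial in the number of measurements. For Gaussian $A$ we treat every closed $T$ and every spectrum, using a trimmed nuclear norm. We also find the sharp leading constant for convex priors, and apply the results to ReLU Generative Neural Networks (GNNs).

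## 1 Introduction

Compressed sensing recovers a structured vector $x\in\mathbb R^n$ from measurements $y=Mx+\mathbf w\in\mathbb R^l$. When $M$ is random, surplus measurements suppress the noise, even if the noise is deterministic. It is enough that $\mathbf w$ is chosen without seeing $M$. For Gaussian matrices with independent entries, this effect was quantified in [14, 18].

Jeong, Li, Plan and Yılmaz [7] established restricted isometry for matrices with dependent rows, of the form $M=BA$. Kasiviswanathan and Rudelson [9] had earlier derived restricted eigenvalue bounds from the stable rank. Naderi and Plan [13] used [7] to analyze the generalized Lasso, which minimizes $\|y-Mx'\|_2$ over a cone $T$. Let $T'$ be the set of normalized differences of points of $T$. Once the stable rank $\mathrm{sr}(B)$ is large compared with the squared Gaussian mean width $w^2(T')$, the noise contributes at most a constant times

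$$\frac{K\,w(T')}{\|B\|_F\sqrt{\mathrm{sr}(B)}}\,\|\mathbf w\|_2 \tag{1}$$

to their error bound. Is this dependence on $B$ a limitation of the data, or only of the estimator?

We show that it comes from the estimator, and we determine the true limit.

1. After a suitable preconditioning, the denominator in (1) improves to the nuclear norm $\|B\|_*$. This is never smaller, and it can be larger by a factor of order $\sqrt{l/\mathrm{sr}(B)}$.
2. No estimator does better. The lower bound holds separately for each $T$, each $B$ and each distribution of $A$.
3. For convex priors and Gaussian $A$, an explicit reweighting attains the best leading constant available in terms of the width.

Preconditioning the Lasso is an old idea. Jia and Rohe [8], for example, whiten the design completely to obtain sign consistency. Whitening also lets the rank replace the stable rank in [13], but it amplifies the noise. The lower bounds closest to ours concern white noise and particular priors [4, 11], or model mismatch [10, 15]. We borrow their information-theoretic approach, and distribute the noise as a jammer would in a vector Gaussian channel [5]. To our knowledge, the optimal dependence on $B$ under fixed noise has not been determined before.

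## 2 Main Results

### 2.1 Problem Setup

The rows of $A\in\mathbb R^{m\times n}$ are independent, mean-zero and isotropic, with sub-gaussian norm at most $K$. We call $A$ *Gaussian* if its entries are independent $\mathcal N(0,1)$. The matrix $B\in\mathbb R^{l\times m}$ is fixed, with singular value decomposition

$$B=\sum_{i=1}^{\rho}\sigma_iu_iv_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_\rho>0 .$$

Thus $\|B\|_*=\sum_i\sigma_i$ and $\mathrm{sr}(B)=\|B\|_F^2/\sigma_1^2$. We observe $y=Mx+\mathbf w$ with $M=BA$, where $x$ and $\mathbf w$ are fixed. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only absolute constants, and $\mathbb B$ is the closed Euclidean unit ball.

The set $T\subset\mathbb R^n$ is closed and has at least two points. It need not be a cone. Write $w(H)=\mathbb E\sup_{h\in H}\langle g,h\rangle$ for $g\sim\mathcal N(0,I_n)$, and define the *local Gaussian mean width*

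$$\omega=\omega(T):=\sup_{t\in T,\ s>0}\frac{w\big((T-t)\cap s\mathbb B\big)}{s}.$$

Then $(2\pi)^{-1/2}\le\omega\le w(T')\le\sqrt n$, where $T'=\{(t-t')/\|t-t'\|_2: t,t'\in T,\ t\neq t'\}$.

For $0<r<\rho$, let $\lambda_r>0$ be the unique solution of $\sum_i\min(1,\sigma_i/\lambda)=r$. The *trimmed nuclear norm* and the *half-whitening matrix* are

$$\nu_r:=\sum_i\min(\sigma_i,\lambda_r)=r\lambda_r,\qquad W_r:=\sum_i\frac{\sqrt{\min(\sigma_i,\lambda_r)}}{\sigma_i}\,u_iu_i^\top .$$

For $r\ge\rho$ we set $\nu_r=0$. At most $r$ singular values reach $\lambda_r$, and the indices $i\le r/2$ contribute at most half of $\nu_r$. Hence

$$\sum_{i>r}\sigma_i\le\nu_r\le2\sum_{i>r/2}\sigma_i. \tag{2}$$

If $r<\|B\|_*/\sigma_1$, and in particular if $r<\mathrm{sr}(B)$, nothing is trimmed:

$$\nu_r=\|B\|_*,\qquad W_r=(BB^\top)^{-1/4}\ \text{ on }\mathrm{ran}(B). \tag{3}$$

We study the program

$$\text{minimize }\ \|W_r(y-Mx')\|_2^2\quad\text{s.t. }x'\in T. \tag{P}$$

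### 2.2 Main Theorems

**Theorem 2.1.** *Let $\tau\ge1$ and $r<\rho$. Assume that either*

*(i) $r\ge CK^2\log K\,(w(T')+\tau)^2$, or*

*(ii) $A$ is Gaussian and $r\ge C(\omega+\tau)^2$.*

*With probability at least $1-Ce^{-\tau^2}$, every $\hat x\in T$ whose objective in (P) is within $\epsilon^2$ of the infimum satisfies*

$$\|\hat x-x\|_2\lesssim\frac{K(\omega+\tau)}{\nu_r}\|\mathbf w\|_2+\frac{\epsilon}{\sqrt{\nu_r}}+\mathrm{dist}(x,T). \tag{4}$$

Under the hypotheses of [13] we may use (3) and take $\tau\asymp w(T')$. Since $\|B\|_*\ge\|B\|_F^2/\sigma_1=\|B\|_F\sqrt{\mathrm{sr}(B)}$, the bound (4) improves on (1).

A heuristic explains the exponent in (3). In the singular basis the data are

$$\tilde y_i:=\frac{\langle u_i,y\rangle}{\sigma_i}=\langle\tilde a_i,x\rangle+\xi_i,\qquad \tilde a_i:=A^\top v_i,\quad \xi_i:=\frac{\langle u_i,\mathbf w\rangle}{\sigma_i}. \tag{5}$$

Least squares with weights $c_i$ has worst-case noise sensitivity roughly proportional to $\max_i(c_i/\sigma_i)\big/\sum_ic_i$. The plain Lasso uses $c_i=\sigma_i^2$, and whitening uses $c_i=1$. The ratio is smallest at $c_i=\sigma_i$.

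To compare with arbitrary methods, let an *estimator* be any measurable function of $(y,A)$, possibly depending on $B$ and $T$. Call it *$(\alpha,L)$-stable* if, for all fixed $x$ and $\mathbf w$,

$$\mathbb P\big\{\|\hat x-x\|_2\le\alpha\|\mathbf w\|_2+L\,\mathrm{dist}(x,T)\big\}\ge0.9 .$$

**Theorem 2.2.** *Suppose that an $(\alpha,L)$-stable estimator exists.*

*(a) We have $\alpha\gtrsim\omega/\|B\|_*$. This holds even if stability is required only for $x\in T$.*

*(b) If $A$ is Gaussian, then $\alpha\,\nu_r\gtrsim\omega$ for $r=c\,\omega^2/\log(L+2)$.*

Thus, throughout the regime of [13], the optimal noise coefficient lies between $c\,\omega/\|B\|_*$ and $CK\omega/\|B\|_*$. For Gaussian $A$ no assumption on the spectrum is needed. Fix $L$ to be a large absolute constant, and let $\alpha^\star$ be the infimum of the attainable $\alpha$. By (2) and the two theorems,

$$\frac{c\,\omega}{\sum_{i>c\omega^2}\sigma_i}\ \le\ \alpha^\star\ \le\ \frac{C\,\omega}{\sum_{i>C\omega^2}\sigma_i}, \tag{6}$$

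with the convention $1/0=\infty$.

A better analysis of the plain Lasso could not give this gain.

**Proposition 2.3.** *Let $A$ be Gaussian, let $T$ be a subspace of dimension $k\le\mathrm{sr}(B)$, and let $x\in T$. Each of the following holds with probability at least $0.8$.*

*(a) For $\mathbf w=u_1$, the plain generalized Lasso has error $\gtrsim\sqrt k\big/\big(\|B\|_F\sqrt{\mathrm{sr}(B)}\big)$.*

*(b) For $\mathbf w=u_\rho$, the minimizer of $\|B^\dagger(y-Mx')\|_2$ over $T$ has error $\gtrsim\sqrt k/(\rho\sigma_\rho)$.*

For example, take $s\ge Ck$ and $l\ge4s$. Let $B$ have $s$ singular values equal to $1$, one equal to $s/l$, and $l-s-1$ equal to $\sqrt{s/l}$. Both estimators in the proposition have noise coefficient $\gtrsim\sqrt k/s$, however large $l$ is. The coefficient of (P) is $\lesssim\sqrt{k/(sl)}$.

The plain Lasso uses only $M$ and does not need the factorization $BA$. In the compressive Gaussian setting, (P) can be run in the same way.

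**Proposition 2.4.** *If $\rho\le n/4$, then Theorem 2.1(ii) remains true, with the same $\nu_r$, when $W_r$ is computed from $M/\sqrt n$ in place of $B$.*

### 2.3 The Sharp Constant

A small correction to the weights gives the exact leading constant.

**Theorem 2.5.** *Let $A$ be Gaussian, $0<\eta<1$ and $1\le r\le\|B\|_*/(2\sigma_1)$. Put*

$$\lambda=\frac{\|B\|_*}{r},\qquad V=\frac{\|B\|_*^2}{r}-\|B\|_F^2 .$$

*(a) Let $T$ be convex, $x\in T$, and $w^2\big(\mathrm{cone}(T-x)\cap\mathbb B\big)\le r$. With probability at least $1-Ce^{-c\eta^4r}$, every solution of*

$$\text{minimize }\ \sum_i\frac{\langle u_i,y-Mx'\rangle^2}{\sigma_i(\lambda-\sigma_i)}\quad\text{s.t. }x'\in T \tag{7}$$

*satisfies $\|\hat x-x\|_2^2\le(1+\eta)\|\mathbf w\|_2^2/V$.*

*(b) Let $T$ be a subspace of dimension $r$. For every estimator there are $x\in T$ and $\mathbf w$ such that $\|\hat x-x\|_2^2>(1-\eta)\|\mathbf w\|_2^2/V$ with probability at least $1-C/(\eta^2\sqrt r)$.*

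The upper restriction on $r$ holds whenever $\mathrm{sr}(B)\ge2r$. For $B=I_m$ we get $1/V=r/(m(m-r))$, which is the formula of Oymak, Thrampoulidis and Hassibi [14].

The same quantities occur in a different problem. For integer $r$, the number $V$ is the least value of $\mathbb E\|B-X\|_F^2$ over random matrices $X$ of rank at most $r$ with $\mathbb EX=B$ [2, 3]. The threshold $\lambda_r$ appears in those works too.

## 3 Application on Generative Neural Networks

Bora et al. [1] proposed using the range of a trained network as the prior. Later work has broadened the admissible networks, recently to sigmoid output layers [16]. Here we keep the ReLU model and improve the dependence on the measurements.

### 3.1 GNN and Gaussian Mean Width

Let $G:\mathbb R^k\to\mathbb R^n$ be a nonzero ReLU network without biases, with $d$ layers of widths $p_1,\dots,p_d\ge k$. Let $p'$ be the geometric mean of the widths. The set $T=\mathrm{ran}(G)$ is a finite union of polyhedral cones, so it is closed. Proposition 3.2 of [13] and its proof give

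$$\omega^2(T)\le w^2(T')\lesssim D:=kd\log(2ep'/k).$$

### 3.2 Compressed Sensing with Generative Priors

Taking $\tau=\sqrt D$ in Theorem 2.1 yields the following.

**Corollary 3.1.** *Suppose that $r=CK^2\log K\cdot D$ is less than $\mathrm{rank}(B)$. With probability at least $1-Ce^{-D}$, every $\hat x$ as in Theorem 2.1 satisfies*

$$\|\hat x-x\|_2\lesssim\frac{K\sqrt D}{\nu_r}\|\mathbf w\|_2+\frac\epsilon{\sqrt{\nu_r}}+\mathrm{dist}\big(x,\mathrm{ran}(G)\big).$$

The preconditioner does not depend on the trained weights. Nevertheless, if $r<\|B\|_*/\sigma_1$, then Theorem 2.1 with constant $\tau$ and Theorem 2.2(a) show that (P) is optimal, up to a factor $CK$, for each individual network.

We can also say exactly when more measurements remove the noise. Fix $G$ and a sequence $\sigma_1\ge\sigma_2\ge\dots>0$, and let $B$ have the first $l$ terms as its singular values. By (2) and Theorems 2.1 and 2.2(a), the optimal coefficient tends to zero as $l\to\infty$ if and only if $\sum_i\sigma_i=\infty$.

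For Gaussian $A$, $\sigma_i=i^{-\beta}$ and large $l$, the bounds (6) give, with constants depending on $\beta$,

$$\alpha^\star\asymp\begin{cases}\omega\,l^{\beta-1},&0\le\beta<1,\\ \omega/\log l,&\beta=1,\\ \omega^{2\beta-1},&\beta>1.\end{cases}$$

By contrast, the stable rank stays bounded as soon as $\beta>1/2$.

## 4 Summary

The amount of fixed noise that can be removed from dependent measurements is determined by the trimmed nuclear norm of the mixing matrix and the local width of the prior. Half-whitening attains this limit while tolerating model mismatch and inexact optimization.

The optimality concerns the worst noise direction, and other weights may be preferable when the noise distribution is known. We have not determined the optimal dependence on $K$, or the sharp constant for non-convex priors. The two trimming levels in (6) differ by a constant factor, which matters when the spectrum drops sharply between them.

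## A Appendix

Besides textbook inequalities, we use three results. In the first two, $H\subset s\mathbb B$ and $t\ge0$.

**(T1)** [7, Theorem 1.1]. For a fixed matrix $\Gamma$, with probability at least $1-3e^{-t^2}$,

$$\sup_{h\in H}\big|\|\Gamma Ah\|_2-\|\Gamma\|_F\|h\|_2\big|\lesssim K\sqrt{\log K}\,\|\Gamma\|\,(w(H)+ts).$$

**(T2)** [19, Exercise 8.6.5]. For a mean-zero sub-gaussian vector $Z$, with probability at least $1-2e^{-t^2}$,

$$\sup_{h\in H}\langle Z,h\rangle\lesssim\|Z\|_{\psi_2}(w(H)+ts).$$

**(T3)** The convex Gaussian min-max theorem [17], which builds on work of Gordon and Stojnic. Let $H,U$ be compact and let $\psi$ be continuous. Let the matrix $Z$ and the vectors $g,g'$ be independent and standard Gaussian. Put

$$P=\min_{h\in H}\max_{z\in U}\ \langle z,Zh\rangle+\psi(h,z),\qquad Q=\min_{h\in H}\max_{z\in U}\ \|h\|_2\langle g,z\rangle+\|z\|_2\langle g',h\rangle+\psi(h,z).$$

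Then $\mathbb P\{P<a\}\le2\mathbb P\{Q\le a\}$ for all $a$. If $H,U$ are convex and $\psi$ is convex-concave, then also $\mathbb P\{P>a\}\le2\mathbb P\{Q\ge a\}$.

The first lemma is the standard comparison of local width with local entropy.

**Lemma A.1.** *Let $N$ be the largest size of a subset of some $T\cap(t+s\mathbb B)$, with $t\in T$ and $s>0$, whose pairwise distances exceed $s/2$. For every integer $q\ge1$, each set $T\cap(t+s\mathbb B)$ is covered by $N^q$ balls of radius $2^{-q}s$ centered in $T$. Moreover $\log N\asymp\omega^2$.*

*Proof.* We have $2\le N\le5^n$. A maximal separated subset is an $s/2$-net, and iterating gives the covering claim. Dudley's inequality gives $\omega\lesssim\sum_q2^{-q}\sqrt{q\log N}\lesssim\sqrt{\log N}$. Sudakov's inequality gives $\sqrt{\log N}\lesssim\omega$. ∎

Next, let $r\ge1$, $\|\Gamma\|_F=1$ and $\|\Gamma\|\le r^{-1/2}$. A Gaussian $A$ has the following two properties.

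**(G1)** For a unit vector $h$ and $a>0$, we have $\mathbb P\{\|\Gamma Ah\|_2\le a\}\le(Ca)^r$.

Indeed, $r\|\Gamma Ah\|_2^2$ is distributed as $\sum_ic_ig_i^2$ with $c_i\in[0,1]$ and $\sum_ic_i=r$. Since $1+2\theta c_i\ge(1+2\theta)^{c_i}$, Chernoff's method bounds the probability by $e^{\theta ra^2}(1+2\theta)^{-r/2}$. Take $\theta=1/(2a^2)$.

**(G2)** For $0\in H\subset s\mathbb B$, with probability at least $1-e^{-t^2}$,

$$\sup_{h\in H}\|\Gamma Ah\|_2\lesssim s+\frac{w(H)+ts}{\sqrt r}.$$

Indeed, Chevet's inequality bounds the mean of the supremum by $s+w(H)/\sqrt r$. The supremum is $s/\sqrt r$-Lipschitz in $A$, so the claim follows from the Gaussian concentration bound on its exponential moments.

The next argument follows an idea of Indyk and Naor [6].

**Lemma A.2.** *Assume (G1), (G2) and $r\ge C\omega^2$. There is an absolute constant $0<\theta_0\le e^{-2}$ such that, for $x_0\in T$, $R>0$ and $0<\theta\le\theta_0$,*

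$$\mathbb P\big\{\exists h\in T-x_0:\ R/2\le\|h\|_2\le R,\ \|\Gamma Ah\|_2\le\theta R\big\}\le\theta^{r/2}.$$

*Proof.* By Lemma A.1, the points of $T-x_0$ with norm in $[R/2,R]$ are covered by at most $\theta^{-C\omega^2}\le\theta^{-r/4}$ balls of radius $\theta^2R$. We may take their centers $h_a$ in $T-x_0$, with $\|h_a\|_2\ge R/4$.

By (G1), $\|\Gamma Ah_a\|_2>2\theta R$ except with probability $(C\theta)^r$.

The set $(T-x_0-h_a)\cap\theta^2R\,\mathbb B$ has width at most $\theta^2R\omega$. By (G2) with $t=c\sqrt r/\theta$, the supremum of $\|\Gamma A\,\cdot\|_2$ over this set is at most $\theta R$, except with probability $e^{-c^2r/\theta^2}$.

The triangle inequality and a union bound give a failure probability of at most $\theta^{-r/4}\big((C\theta)^r+e^{-c^2r/\theta^2}\big)$. This is at most $\theta^{r/2}$ when $\theta_0$ is small. ∎

### Proof of Theorem 2.1

Write $W=W_r$ and $\nu=\nu_r$, and set

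$$\Gamma=WB/\sqrt\nu,\qquad b=B^\top W^2\mathbf w/\nu .$$

The nonzero singular values of $WB$ are $\sqrt{\min(\sigma_i,\lambda_r)}$. Those of $B^\top W^2$ are $\min(\sigma_i,\lambda_r)/\sigma_i\le1$. Therefore

$$\|\Gamma\|_F=1,\qquad\|\Gamma\|\le r^{-1/2},\qquad\|b\|_2\le\|\mathbf w\|_2/\nu .$$

Let $x_0$ be a point of $T$ nearest to $x$, and put $x_1=x-x_0$ and $\hat h=\hat x-x_0$. As in [13], comparing the objective at $\hat x$ and at $x_0$ gives

$$\|\Gamma A\hat h\|_2^2\le2\langle A\hat h,b\rangle+2\langle\Gamma A\hat h,\Gamma Ax_1\rangle+\epsilon^2/\nu .$$

Hence

$$\|\Gamma A\hat h\|_2^2\le4\langle A\hat h,b\rangle+4\|\Gamma Ax_1\|_2^2+2\epsilon^2/\nu. \tag{8}$$

Let $s_0=K(\omega+\tau)\|b\|_2+\|x_1\|_2+\epsilon/\sqrt\nu$, and fix $s>C_1s_0$ with $C_1$ large. For $j\ge1$ let

$$H_j=\{h\in T-x_0:\ 2^{j-1}s<\|h\|_2\le2^js\}.$$

We claim that, with probability at least $1-Ce^{-\tau^2}$, the following hold for all $j\ge1$ and $h\in H_j$:

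$$\|\Gamma Ah\|_2\ge\theta_02^{3j/4}s,\qquad\|\Gamma Ax_1\|_2\lesssim\|x_1\|_2,\qquad\langle Ah,b\rangle\lesssim\sqrt j\,2^js\,s_0. \tag{9}$$

In case (i), (T1) applied to $T'$ gives $\|\Gamma Ah\|_2\ge\|h\|_2/2$ on $T-T$, which implies the first bound. Applied to $\{x_1\}$, it gives the second.

In case (ii), use Lemma A.2 with $R=2^js$ and $\theta=\theta_02^{-j/4}$. The failure probabilities sum to $\theta_0^{r/2}\sum_j2^{-jr/8}\le e^{-\tau^2}$. The second bound is (G2) for $\{0,x_1\}$.

In both cases, independence of the rows gives $\|A^\top b\|_{\psi_2}\lesssim K\|b\|_2$. Apply (T2) to $(T-x_0)\cap2^js\mathbb B$ with $t=\tau\sqrt j$. This gives the third bound, with total failure probability at most $\sum_j2e^{-j\tau^2}\le4e^{-\tau^2}$.

If $\hat h\in H_j$, then (8) and (9) yield

$$\theta_0^2\,2^{3j/2}s^2\lesssim\sqrt j\,2^js\,s_0+s_0^2 .$$

For $C_1$ large this is impossible for every $j\ge1$, so $\|\hat h\|_2\le s$. Let $s\downarrow C_1s_0$ and add $\|x_1\|_2$ to obtain (4).

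The argument applies to every point of $T$ whose objective is at most that of $x_0$. On the event (9) these points form a compact set, so the infimum in (P) is attained. ∎

### Proof of Theorem 2.2

We may assume $\alpha>0$. Choose $N$ points of some $T\cap(t_0+s\mathbb B)$ as in Lemma A.1, and let $X$ be uniform on them.

For (a), set $j=0$ and $\zeta=0$. For (b), set $j=\min(\lfloor r\rfloor,\rho)\le n$ and let $\zeta\sim\mathcal N(0,\delta^2I_n/n)$, where $\delta=s/(80(L+1))$. Put $S=\sum_{i>j}\sigma_i$ and

$$x=X+\zeta,\qquad\mathbf w=\sum_{i>j}\sqrt{\kappa\sigma_i}\,g_iu_i,\qquad\text{where }\ \alpha^2\kappa S=(s/80)^2 .$$

The $g_i$ are standard normal, and $X,\zeta,g,A$ are independent. If $S=0$, take $\mathbf w=0$ and omit the terms with $\kappa$ below.

*The data identify $X$.* By Markov's inequality, each of $\alpha\|\mathbf w\|_2$ and $(L+1)\|\zeta\|_2$ exceeds $s/8$ with probability at most $0.01$. Stability therefore gives $\|\hat x-X\|_2\le s/4$ with probability at least $0.88$. On that event, $X$ is the packing point nearest to $\hat x$. Since $y\in\mathrm{ran}(B)$, observing $y$ is equivalent to observing $\tilde y$ in (5). Fano's inequality, with natural logarithms, yields

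$$I(X;\tilde y\mid A)\ge0.88\log N-0.37\ge\tfrac13\log N. \tag{10}$$

*The coordinates $i>j$.* Here $\xi_i\sim\mathcal N(0,\kappa/\sigma_i)$, independently of $(X,\zeta,A)$ and of each other. The vector $\tilde a_i$ is isotropic, so $\mathbb E\langle\tilde a_i,x-t_0\rangle^2\le2s^2$. Entropy is subadditive, and the Gaussian law maximizes it for a given second moment. Hence

$$I(X;\tilde y_{>j}\mid\tilde y_{\le j},A)\le\sum_{i>j}\frac12\log\Big(1+\frac{2s^2\sigma_i}\kappa\Big)\le\frac{s^2S}\kappa=6400\,\alpha^2S^2 .$$

*The coordinates $i\le j$.* These occur only in (b), and they carry no measurement noise. Apply Gram–Schmidt to the independent Gaussian vectors $\tilde a_1,\dots,\tilde a_j$. This produces orthonormal vectors $q_i$, each uniform on the sphere. Given $A$, observing $\tilde y_{\le j}$ is equivalent to observing

$$\langle q_i,X-t_0\rangle+\langle q_i,\zeta\rangle,\qquad i\le j .$$

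The second terms are independent $\mathcal N(0,\delta^2/n)$ variables, independent of $(X,A)$. The first terms have second moment at most $s^2/n$. Thus

$$I(X;\tilde y_{\le j}\mid A)\le\frac j2\log\Big(1+\frac{s^2}{\delta^2}\Big)\lesssim j\log(L+2).$$

The chain rule, (10) and Lemma A.1 now give

$$\omega^2\lesssim\alpha^2S^2+j\log(L+2).$$

If $c$ is small, the last term can be absorbed on the left, so $\alpha S\gtrsim\omega$. In (a), $S=\|B\|_*$. In (b), $S\le\nu_r$ by (2). ∎

### Proof of Proposition 2.3

Identify $T$ with $\mathbb R^k$. The restrictions of the $\tilde a_i$ to $T$ are the rows $z_i$ of a $\rho\times k$ Gaussian matrix $Z$. Let $\Sigma=\mathrm{diag}(\sigma_i)$. The two error vectors are

$$\sigma_1(Z^\top\Sigma^2Z)^{-1}z_1\qquad\text{and}\qquad\sigma_\rho^{-1}(Z^\top Z)^{-1}z_\rho .$$

Their norms are at least $\sigma_1\|z_1\|_2/\|\Sigma Z\|^2$ and $\|z_\rho\|_2/(\sigma_\rho\|Z\|^2)$, respectively.

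Chevet's inequality gives $\mathbb E\|\Sigma Z\|\le\|B\|_F+\sigma_1\sqrt k\le2\|B\|_F$ and $\mathbb E\|Z\|\le2\sqrt\rho$. Each of these norms is at most ten times its mean with probability at least $0.9$. Each $z_i$ satisfies $\|z_i\|_2\gtrsim\sqrt k$ with probability at least $0.9$. Both claims follow. ∎

### Proof of Proposition 2.4

Let $O$ be an independent Haar orthogonal $n\times n$ matrix. Then $M$ has the same law as $MO=B'A'$, where $B'=M/\sqrt n$ and $A'=\sqrt n\,O$. The matrices $MO/\sqrt n$ and $B'$ give the same preconditioner.

Condition on $B'$. The proof of Theorem 2.1(ii) used only (G1), (G2) and the bound $\|A^\top b\|_{\psi_2}\lesssim\|b\|_2$. We check these for $A'$.

- The vector $A'^\top b$ is uniform on the sphere of radius $\sqrt n\|b\|_2$, so its sub-gaussian norm is $\lesssim\|b\|_2$.
- For a unit vector $h$, $A'h$ has the law of $\sqrt n\,g/\|g\|_2$. The event $\|g\|_2\le2\sqrt n$ is independent of this vector and has probability at least $3/4$. Hence $\mathbb P\{\|\Gamma A'h\|_2\le a\}\le\frac43\mathbb P\{\|\Gamma g\|_2\le2a\}$, which gives (G1).
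- For (G2) we use the comparison of [12]. A square Gaussian matrix has polar decomposition $Z=O|Z|$ with independent factors. By invariance, $\mathbb E|Z|=c_n\sqrt n\,I$, and $c_n\gtrsim1$ because $\|Z\|_F^2\le\|Z\|\|Z\|_*$. Thus $\mathbb E[Z\mid O]=c_nA'$. By Jensen's inequality, the exponential moments of $c_n\sup_H\|\Gamma A'h\|_2$ are bounded by those of $\sup_H\|\Gamma Zh\|_2$.

So (4) holds with the trimmed nuclear norm of $B'$.

With probability at least $1-e^{-n/32}\ge1-e^{-\tau^2}$, the $\rho\times n$ Gaussian matrix with rows $\tilde a_i$ has smallest singular value at least $\sqrt n/4$. Then $\sigma_i(B')\ge\sigma_i/4$ for all $i$. The defining equation of $\lambda_r$ gives $\nu_r(B')\ge\nu_r(B)/4$. ∎

### Proof of Theorem 2.5

Set

$$\pi_i=\frac{\sigma_i}\lambda\le\frac12,\qquad\mu_i=\frac1{\pi_i}-1\ge1,\qquad\Delta=\sum_i\pi_i(1-\pi_i).$$

Then $\sum_i\pi_i=r$, $\ 1/\mu_i\le2\pi_i$, $\ r/2\le\Delta\le r$ and $V=\lambda^2\Delta$.

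**Part (a).** By rescaling $T-x$ and $\mathbf w$, it suffices to prove $\|\hat x-x\|_2^2\le1+\eta$ whenever $\|\mathbf w\|_2^2\le V$. In that case

$$\sum_i\pi_i^2\xi_i^2\le\Delta. \tag{11}$$

Let $\tilde A$ be the Gaussian matrix with rows $\tilde a_i$. With $h=x'-x$, the objective in (7) equals

$$\mathcal L(h)=\sum_i\frac{(\xi_i-\langle\tilde a_i,h\rangle)^2}{\mu_i}=\max_z\Big\{2\langle z,\xi-\tilde Ah\rangle-\sum_i\mu_iz_i^2\Big\}.$$

Put $t_1=1+\eta/2$, $t_2=1+\eta$ and $s_i=\sqrt{t_i}$. Let

$$\kappa=\frac{w\big((T-x)\cap s_2\mathbb B\big)}{s_2}\in(0,\sqrt r\,].$$

We will show that the minimum of $\mathcal L$ over $H_{\rm in}=(T-x)\cap s_1\mathbb B$ is strictly smaller than its minimum over $H_{\rm out}=\{h\in T-x:\|h\|_2=s_2\}$. By convexity, every minimizer then has norm less than $s_2$. If $H_{\rm out}$ is empty, there is nothing to prove.

*Step 1: the auxiliary problem.* Define

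$$\Phi(b,a)=\max_z\Big\{2\langle z,b\rangle-2a\|z\|_2-\sum_i\mu_iz_i^2\Big\}.$$

The auxiliary objective in (T3) is $F(h)=\Phi(\xi+\|h\|_2g,\langle g',h\rangle)$. To apply (T3), restrict $z$ to a ball and let its radius tend to infinity. For $h$ in a compact set, both maxima are eventually unaffected by the restriction.

The function $\Phi$ is nonincreasing in $a$. For $a\ge0$, the identity $-2a\|z\|_2=\sup_{\gamma>0}(-\gamma\|z\|_2^2-a^2/\gamma)$ gives

$$\Phi(b,a)=\sup_{\gamma>0}\Big\{\sum_i\frac{b_i^2}{\mu_i+\gamma}-\frac{a^2}\gamma\Big\}, \tag{12}$$

and the maximizing $z$ satisfies $|z_i|\le|b_i|/\mu_i$.

Let $\Psi(s,a)$ denote (12) with $b_i^2=\xi_i^2+s^2$. It is nondecreasing in $s\ge0$. By (11) and the bound on $z$, it is $C\sqrt r$-Lipschitz in $a\ge0$ when $s\le2$. Put $f(t)=\Psi(\sqrt t,\sqrt t\,\kappa)$.

*Step 2: concentration.* Fix $0<\delta<1$. With probability at least $1-Ce^{-c\delta^2r}$,

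$$\sup_{0\le s\le2,\ a\ge0}|\Phi(\xi+sg,a)-\Psi(s,a)|\le\delta r,\qquad\Big|\max_{h\in(T-x)\cap s_2\mathbb B}\langle g',h\rangle-s_2\kappa\Big|\le\delta\sqrt r .$$

The second bound is Gaussian concentration. For the first, the two expressions inside the supremum in (12) differ by

$$\sum_i\frac{\mu_i}{\mu_i+\gamma}\cdot\frac{2s\xi_ig_i+s^2(g_i^2-1)}{\mu_i}.$$

The first factors lie in $[0,1]$ and are monotone in $i$. By Abel summation, it is enough to bound the largest partial sums of $\xi_ig_i/\mu_i$ and of $(g_i^2-1)/\mu_i$ by $c\delta r$ in absolute value. We have $\sum_i\xi_i^2/\mu_i^2\le4r$, $\sum_i\mu_i^{-2}\le2r$ and $\mu_i\ge1$. The maximal form of Bernstein's inequality therefore gives the claim.

On this event, every $h\in H_{\rm out}$ satisfies

$$F(h)\ge\Phi\big(\xi+s_2g,\ s_2\kappa+\delta\sqrt r\big)\ge f(t_2)-C\delta r .$$

Now let $h^*$ attain the maximum in the second bound, and put $h'=(s_1/s_2)h^*\in H_{\rm in}$. The number $\langle g',h'\rangle$ is nonnegative and within $\delta\sqrt r$ of $s_1\kappa$. Hence

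$$F(h')\le f(t_1)+C\delta r .$$

*Step 3: the gap.* We show that $f(t_2)-f(t_1)\gtrsim\eta^2r$. Write $f(t)=\sup_{\gamma>0}\{X(\gamma)+tY(\gamma)\}$, where

$$X(\gamma)=\sum_i\frac{\xi_i^2}{\mu_i+\gamma},\qquad Y(\gamma)=\frac{\sum_iq_i-\kappa^2}\gamma,\qquad q_i=\frac\gamma{\mu_i+\gamma}=\frac{\gamma\pi_i}{1+(\gamma-1)\pi_i}.$$

Differentiation gives

$$\gamma^2(X'+t_1Y')=t_1\kappa^2-\sum_iq_i^2(\xi_i^2+t_1).$$

The right side decreases from a positive to a negative value, because $\rho\ge2r>\kappa^2$. So the supremum defining $f(t_1)$ is attained at a point $\gamma_*$ where

$$\kappa^2=\sum_iq_i^2+\frac1{t_1}\sum_iq_i^2\xi_i^2. \tag{13}$$

Since $\gamma^2Y'=\kappa^2-\sum_iq_i^2$, the function $Y$ is nondecreasing on $(0,\gamma_*]$. Let $\gamma_1=t_1^{1/4}$, and consider two cases.

Suppose that $\gamma_*\ge\gamma_1$. At $\gamma=\gamma_1$ we have $q_i-\pi_i\ge(\gamma_1-1)\pi_i(1-\pi_i)/\gamma_1$. Since $\kappa^2\le\sum_i\pi_i$,

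$$Y(\gamma_*)\ge Y(\gamma_1)\ge\Delta(\gamma_1-1)/\gamma_1^2\gtrsim\eta r .$$

Suppose that $\gamma_*<\gamma_1$. Then

$$\gamma_*/\gamma_1\le\big(1+(\gamma_*-1)\pi_i\big)^2\le\gamma_1^2 .$$

For $\gamma_*\le1$, the lower bound here uses $\pi_i\le1/2$ and $(1+\gamma_*)^2/4\ge\gamma_*$. Consequently, at $\gamma=\gamma_*$,

$$q_i^2\le\gamma_*\gamma_1\pi_i^2,\qquad q_i(1-q_i)\ge\gamma_*\gamma_1^{-2}\pi_i(1-\pi_i).$$

By (13) and (11),

$$Y(\gamma_*)=\frac1{\gamma_*}\Big(\sum_iq_i(1-q_i)-\frac1{t_1}\sum_iq_i^2\xi_i^2\Big)\ge\Delta\big(\gamma_1^{-2}-\gamma_1^{-3}\big)\gtrsim\eta r .$$

In either case, $f(t_2)-f(t_1)\ge(t_2-t_1)Y(\gamma_*)\gtrsim\eta^2r$.

Finally, take $\delta=c\eta^2$ with $c$ small, and choose deterministic levels

$$f(t_1)+C\delta r<a_1<a_2<f(t_2)-C\delta r .$$

By Step 2 and the two parts of (T3), with probability at least $1-Ce^{-c\eta^4r}$ we have

$$\min_{H_{\rm in}}\mathcal L\le a_1<a_2\le\min_{H_{\rm out}}\mathcal L .$$

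This proves (a).

**Part (b).** We may assume $3/\sqrt r\le\eta/4$, since otherwise the statement is trivial. Identify $T$ with $\mathbb R^r$, and write $a_i\sim\mathcal N(0,I_r)$ for the restriction of $\tilde a_i$. Let $\Lambda=\sqrt r$. Independently of $A$ and of each other, draw $x\sim\mathcal N(0,I_r/\Lambda)$ and $\xi_i\sim\mathcal N(0,\mu_i)$. Put $\mathbf w=\sum_i\sigma_i\xi_iu_i$.

Given $(y,A)$, the signal is Gaussian with covariance

$$R=\Big(\Lambda I+\sum_ia_ia_i^\top/\mu_i\Big)^{-1}.$$

We bound $\phi=\mathbb E\operatorname{tr}R$ by the usual leave-one-out argument for resolvents. Define $R_i$ in the same way as $R$, but without the $i$th term. Then $\operatorname{tr}R_i\le\operatorname{tr}R+1/\Lambda$, and the Sherman–Morrison formula gives

$$r-\Lambda\operatorname{tr}R=\sum_i\frac{a_i^\top R_ia_i}{\mu_i+a_i^\top R_ia_i}.$$

The concave function $t/(\mu_i+t)$ lies below its tangent at $t=1$, which is $\pi_i+\pi_i(1-\pi_i)(t-1)$. Taking expectations gives $r-\Lambda\phi\le r+\Delta(\phi+1/\Lambda-1)$. Therefore

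$$\phi\ge\frac{(1-1/\Lambda)\Delta}{\Delta+\Lambda}\ge1-\frac3{\sqrt r}\ge1-\frac\eta4 .$$

Let $J=\|R^{1/2}g\|_2^2$, where $g$ is an independent standard Gaussian vector, so that $\mathbb EJ=\phi$. We have $\nabla_{a_i}\operatorname{tr}R=-2R^2a_i/\mu_i$ and $\mu_i\ge1$. The Gaussian Poincaré inequality then gives

$$\operatorname{Var}(\operatorname{tr}R)\le4\,\mathbb E\operatorname{tr}R^3\le4\phi/\Lambda^2 .$$

Thus $\operatorname{Var}J=2\,\mathbb E\operatorname{tr}R^2+\operatorname{Var}(\operatorname{tr}R)\le6\phi/\sqrt r$. Apply Anderson's inequality to the posterior, and then Chebyshev's inequality:

$$\mathbb P\{\|\hat x-x\|_2^2\le1-\eta/2\}\le\mathbb P\{J\le(1-\eta/4)\phi\}\lesssim\frac1{\eta^2\sqrt r}.$$

The variable $\|\mathbf w\|_2^2/V$ is distributed as $\sum_i\pi_i(1-\pi_i)g_i^2/\Delta$. It has mean $1$ and variance at most $1/r$, so it exceeds $1+\eta/2$ with probability at most $4/(\eta^2r)$. Since $(1-\eta)(1+\eta/2)\le1-\eta/2$, we obtain

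$$\mathbb P\big\{\|\hat x-x\|_2^2\le(1-\eta)\|\mathbf w\|_2^2/V\big\}\lesssim\frac1{\eta^2\sqrt r}.$$

This probability is an average over pairs $(x,\mathbf w)$ drawn independently of $A$. Hence the same bound holds for some fixed pair. ∎
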